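# The Size of Representative Sets in Multitask Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multitask social learning, the agents hold $C$ distinct truths out of $H$ hypotheses, and they know $C$. Khammassi, Matta, and Sayed showed that $C$ locally identifiable representatives can guide the whole network, provided that every agent can tell its own truth from the other truths present. We keep this proviso, drop local identifiability, and ask how many representatives a network that is able to learn may need. The worst case is exactly $\sum_{j=1}^{C}\max\{1,\binom{H-C}{j}\}$. If every agent can narrow its truth down to $d$ hypotheses, then $2C$ representatives suffice for $d=2$. For every $d\ge3$ we determine the worst case within a factor of 17, and it has order $\binom{C+d}{d}$ once $H\ge 2C+d-1$. These numbers govern the worst-case rate at which the set of truths is learned under the best combination policy. If the initial beliefs exclude the states that violate the proviso, $H-1$ representatives suffice.**

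***Index Terms*—social learning, multitask decision-making, identifiability, lower bounds, extremal set theory.**

## I. Introduction and Motivation

In social learning, a network of agents infers an unknown state from streams of private observations. Each agent updates a belief over $H$ hypotheses and pools it with the beliefs of its neighbors. Agents that share one true state learn it as long as every false hypothesis can be ruled out by someone [1]–[3]. The data of at most $H-1$ agents are therefore enough, however large the network is. The selection of such data sources is studied in [4].

In multitask decision-making, the agents form clusters with different true states. Earlier solutions rely on community structure in the graph [5] or on identifiability conditions between neighbors [6]. Khammassi, Matta, and Sayed [7] instead let each agent form a belief over the states of all agents, knowing that $C$ distinct truths are present. They prove almost-sure learning under two conditions:

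1. Each cluster has a locally identifiable representative, which can tell its truth from every other hypothesis.
2. Every other agent can tell its truth from the other truths present.

The second condition is necessary when every cluster has at least two members. The first is not, because several imperfect agents can replace a perfect one. We ask how many imperfect agents this can take. The difficulty is that the clusters are unknown, so a false explanation of the data is free to regroup the agents.

In combinatorial terms, the set of truths meets every agent's set of indistinguishable hypotheses, and we seek a small subfamily that no other set of size $C$ meets throughout. Planted hitting sets are studied in [8], which bounds the number of candidate elements rather than the number of sets. The best upper bounds we know to follow from earlier work are $\binom HC-1$, with one agent per wrong set of truths, and $\binom{C+d}{d}$ for sets of size at most $d$, by the theorem of Bollobás [9]. The usual extremal examples are complete uniform hypergraphs. They violate the second condition and give no lower bound here.

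We determine the worst case exactly when $d\le2$ or $d\ge H-C$, and within a factor of 17 for all other parameters. Maximized over $C$, it grows exponentially in $H$ with base $(1+\sqrt5)/2$, whereas $\binom HC$ has base 2. For large $H$, it jumps from $2C$ at $d=2$ to order $C^3$ at $d=3$. A similar jump is known for minimal unsatisfiable formulas [10]. Our general upper bound refines Katona's permutation proof [11] of the theorem of Bollobás, and the case $d=2$ is a form of a theorem of Lovász [12]. The lower bounds come from two explicit networks. We then derive limits on learning rates and sample sizes, and show how a change in the initial beliefs avoids the exponential cost.

## II. Problem Formulation

We use the model of [7]. There are $K$ agents and a set $\Theta$ of $H$ hypotheses. The global true state $s^\star=(s^\star_{(1)},\ldots,s^\star_{(K)})$ belongs to the set $\mathcal S_C(\Theta)$ of vectors in $\Theta^K$ with exactly $C$ distinct entries, where $1\le C<H$. At time $i$, agent $k$ observes $\boldsymbol x_{k,i}\sim L_k(\cdot|s^\star_{(k)})$ and updates its belief over $\mathcal S_C(\Theta)$ by

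$$\boldsymbol\psi_{k,i}(s)\propto L_k(\boldsymbol x_{k,i}|s_{(k)})\,\boldsymbol\mu_{k,i-1}(s),\tag{1}$$

$$\boldsymbol\mu_{k,i}(s)\propto\prod_{\ell:\,a_{\ell k}>0}[\boldsymbol\psi_{\ell,i}(s)]^{a_{\ell k}},\tag{2}$$

where $A=[a_{\ell k}]$ is a left-stochastic combination matrix.

Let $\mathrm{Set}(s)$ be the set of entries of $s$, and write

$$T=\mathrm{Set}(s^\star),\qquad V=\Theta\setminus T,\qquad n=|V|=H-C.$$

A *cluster* consists of all agents with a given truth. Let $D_k(\theta)$ be the Kullback–Leibler (KL) divergence between $L_k(\cdot|s^\star_{(k)})$ and $L_k(\cdot|\theta)$. The *confusion set* of agent $k$ is

$$F_k=\{\theta\ne s^\star_{(k)}:\ D_k(\theta)=0\}.\tag{3}$$

The agent is locally identifiable if $F_k=\emptyset$. The network has *ambiguity at most $d$* if $|F_k|\le d-1$ for all $k$. Agent $k$ *accepts* a state $s$ if $D_k(s_{(k)})=0$.

**Definition 1 (Representative set)** *A set $\mathcal R$ of agents is representative if every $s\in\mathcal S_C(\Theta)$ accepted by all members of $\mathcal R$ satisfies $\mathrm{Set}(s)=T$. An agent is indispensable if the set of all other agents is not representative.* ■

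Thus, the data of a representative set determine which truths are present. An indispensable agent belongs to every representative set.

Any choice of confusion sets can be realized with unit-variance Gaussian likelihoods. Give $L_k(\cdot|\theta)$ mean $0$ for $\theta\in F_k\cup\{s^\star_{(k)}\}$ and mean $\sqrt{2D}$ otherwise. All nonzero divergences then equal $D$. We will therefore describe networks by their confusion sets.

## III. Main Results

**Assumption 1 (Network and data)** *The matrix $A$ is primitive, with Perron vector $\pi$. The observations are independent across agents and time, and all $D_k(\theta)$ are finite.* ■

**Assumption 2 (Positive initial beliefs)** *For all $k$ and all $s\in\mathcal S_C(\Theta)$, $\mu_{k,0}(s)>0$.* ■

Under these assumptions, it is known [3], [7, Eq. (11)] that

$$\lim_{i\to\infty}\frac1i\log\frac{\boldsymbol\mu_{k,i}(s^\star)}{\boldsymbol\mu_{k,i}(s)}=\sum_{\ell=1}^K\pi_\ell D_\ell(s_{(\ell)})\quad\text{a.s.}\tag{4}$$

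We retain the second condition of [7] in the following form.

**Assumption 3 (Separated truths)** *For every agent $k$, $F_k\subseteq V$.* ■

We call a network *admissible* if it satisfies Assumption 3 and has a representative set. Under Assumptions 1–3, these are exactly the networks that learn. Indeed, in an admissible network, a state accepted by all agents has its entries in $T$ and hence equals $s^\star$. Then (4) gives $\boldsymbol\mu_{k,i}(s^\star)\to1$. Otherwise, some $s\ne s^\star$ is accepted by all agents, and its log-belief ratio to $s^\star$ stays bounded.

Given a set $\mathcal R$ of agents, we say that $X\subseteq V$ *covers* a cluster if $X$ meets $F_k$ for every agent $k\in\mathcal R$ in that cluster. Let $c_{\mathcal R}(X)$ be the number of clusters covered by $X$. The next lemma uses an interpolation argument familiar from constraints on the number of distinct values [13].

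**Lemma 1 (Covering criterion)** *Under Assumption 3, $\mathcal R$ is representative if and only if*

$$c_{\mathcal R}(X)<|X|\quad\text{for every nonempty }X\subseteq V.\tag{5}$$

*Proof:* Suppose that all members of $\mathcal R$ accept a state $s\in\mathcal S_C(\Theta)$ with $\mathrm{Set}(s)\ne T$. The nonempty set $X=\mathrm{Set}(s)\setminus T$ covers every cluster whose truth is absent from $s$. There are $|X|$ such clusters, so (5) fails.

Conversely, suppose that $c_{\mathcal R}(X)\ge|X|\ge1$. Starting from $s^\star$, move the agents of the covered clusters to hypotheses in $X$, one at a time. For $k\in\mathcal R$, use a hypothesis in $F_k\cap X$. The number of distinct entries is at least $C$ after the first move and at most $C-c_{\mathcal R}(X)+|X|\le C$ after the last. It changes by at most one per move, so it equals $C$ after some move. The resulting state is accepted by all members of $\mathcal R$ and has an entry outside $T$. ■

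Taking $|X|=1$ shows that a representative set meets every cluster. It also shows that an agent that is the only member of $\mathcal R$ in its cluster must be locally identifiable. Hence the conditions of [7] describe exactly the admissible networks that have a representative set of size $C$.

Let $R(H,C,d)$ be the maximum size of a smallest representative set, over all admissible networks with ambiguity at most $d$ and any number of agents. With $(x)^+=\max\{x,0\}$, define

$$f_j=\min\{d-1,\,(n-j)^+\},\qquad U=\sum_{j=1}^C\binom{j+f_j}{j}.\tag{6}$$

When $H\ge2C+d-1$, this sum equals $\binom{C+d}{d}-1$.

**Theorem 1 (Size of representative sets)** *Let $1\le C<H$.*

*a) If $d\ge H-C$, and in particular if the ambiguity is unrestricted, then*

$$R(H,C,d)=U=\sum_{j=1}^C\max\left\{1,\binom{H-C}{j}\right\}.\tag{7}$$

*b) $R(H,C,1)=C$ and $R(H,C,2)=\min\{2C,\,H-1\}$.*

*c) If $d\ge3$, then*

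$$U/17\le R(H,C,d)\le U.\tag{8}$$

*For each lower bound, there is an admissible network with ambiguity at most $d$ and at least that many indispensable agents.* ■

*Proof:* We prove a general upper bound, give two constructions, and then treat $d\le 2$.

*Step 1: The upper bound $U$.* Let $\mathcal R$ be a representative set that is minimal under inclusion. By Lemma 1, each $k\in\mathcal R$ has a nonempty set $X_k\subseteq V$ with

$$c_{\mathcal R\setminus\{k\}}(X_k)\ge|X_k|>c_{\mathcal R}(X_k).$$

Removing $k$ affects only its own cluster. Therefore,

$$c_{\mathcal R}(X_k)=|X_k|-1,\qquad X_k\cap F_k=\emptyset,\qquad X_k\cap F_\ell\ne\emptyset,\tag{9}$$

where the last relation holds for every other $\ell\in\mathcal R$ in the cluster of $k$.

Order $V$ uniformly at random. Call $k\in\mathcal R$ *selected* if all of $X_k$ precedes all of $F_k$. This has probability $1/w_k$, where

$$w_k=\binom{|X_k|+|F_k|}{|X_k|}.$$

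The expected total weight of the selected agents is thus $|\mathcal R|$. We show that this total is at most $U$ for every order.

Each cluster has at most one selected agent. If $k$ and $\ell$ were two of them, an element of $X_k\cap F_\ell$ would come both before and after an element of $X_\ell\cap F_k$.

Define the *covering time* of a cluster as the length of the shortest prefix of the order that covers it, or $\infty$ if none does. Rank the clusters from $1$ to $C$ by increasing covering time, breaking ties arbitrarily. We claim that a selected agent $k$ in the cluster of rank $j$ satisfies

$$w_k\le\binom{j+f_j}{j}.\tag{10}$$

If $F_k=\emptyset$, then $w_k=1$ and the claim holds. Otherwise, let $p$ be the position of the first element of $F_k$. The prefix of length $p-1$ contains $X_k$ and misses $F_k$. By (9), the cluster of $k$ has covering time exactly $p$. This has two consequences:

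- The $|X_k|-1$ clusters covered by $X_k$ have covering times below $p$. Hence $|X_k|\le j$.
- The prefix of length $p$ covers the clusters of ranks $1,\ldots,j$, so (5) gives $p\ge j+1$. Hence $|F_k|\le n-p+1\le n-j$.

Since also $|F_k|\le d-1$, we obtain (10). Summing over the ranks gives $|\mathcal R|\le U$.

For the constructions, put $r=d-1$ and $C_0=\min\{C,(n-r)^+\}$. Split $U=U_1+U_2$, where $U_1$ collects the terms with $j\le C_0$. These terms have $f_j=r$, so

$$U_1=\binom{C_0+d}{d}-1.\tag{11}$$

In Steps 2 and 3, covering refers to the set of all agents unless an agent is explicitly removed.

*Step 2: The layered network.* For $j=1,\ldots,C$, give cluster $j$ one agent for each $f_j$-element subset of $V$, with that subset as its confusion set.

A cluster with $f_j=0$ is never covered, and its only agent is indispensable. A cluster with $f_j\ge1$ is covered by $X$ only if $|X|>n-f_j\ge j$. Thus a nonempty $X$ covers at most $|X|-1$ clusters, and the network is admissible.

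Consider an agent $k$ in a cluster $j>C_0$ with $f_j\ge1$. Then $f_j=n-j<r$, so $f_{j'}>f_j$ for all $j'<j$. The set $X=V\setminus F_k$ has $j$ elements and covers clusters $1,\ldots,j-1$. Once $k$ is removed, it also covers cluster $j$. By Lemma 1, $k$ is indispensable. This gives at least $U_2$ indispensable agents.

If $d\ge n$, then $C_0\le1$ and $f_1=n-1$. The same argument then applies to cluster 1, which has no predecessors. All $U$ agents are indispensable, which proves a).

*Step 3: The keyed network.* Let $r\ge2$ and $C_0\ge1$. Choose an integer $h\ge0$ such that $m=C_0-2h\ge1$. Since $n\ge C_0+r$, we can choose in $V$ an ordered set $W$ of size $m+r$ and $2h$ further elements $y_1,z_1,\ldots,y_h,z_h$.

We use two ingredients. The first is an elementary Turán system (see [14] for a survey). Color $W$ with two colors, and let $\mathcal G$ consist of the $r$-subsets of $W$ whose two smallest elements have the same color. Under a random coloring, each $r$-subset belongs to $\mathcal G$ with probability $1/2$. Fix a coloring with

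$$|\mathcal G|\le\frac12\binom{m+r}{r}.$$

Every $(r+1)$-subset of $W$ contains a member of $\mathcal G$: two of its three smallest elements share a color, and we delete the remaining one of the three.

The second ingredient is a family of $h+1$ *keys*,

$$Z_0=\{y_1,\ldots,y_h\},\qquad Z_t=(Z_0\setminus\{y_t\})\cup\{z_t\}\quad(1\le t\le h).$$

Each key has $h$ elements and meets every pair $\{y_t,z_t\}$. The union of any $q\ge1$ keys has at least $h+q-1$ elements.

The network has three kinds of clusters:

- There are $m+h-1$ *base* clusters. Each has one agent for every set in $\mathcal G$ and one for every pair $\{y_t,z_t\}$.
- There are $h+1$ *keyed* clusters, indexed by $t=0,\ldots,h$. Cluster $t$ has one agent for every $r$-subset of $W$ and one for every singleton $\{v\}$ with $v\in Z_t$.
- Each of the remaining $C-C_0$ clusters is one locally identifiable agent. These clusters are never covered.

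All confusion sets have at most $r$ elements, because $r\ge2$.

To verify (5), let a nonempty $X$ cover exactly $q$ keyed clusters. It then covers at most $m+h-1+q$ clusters in total. If $q\ge1$, then $X$ meets every $r$-subset of $W$ and contains $q$ keys, so

$$|X|\ge(m+1)+(h+q-1)=m+h+q.$$

If $q=0$ and $X$ covers a base cluster, then $X$ meets all $h$ pairs and all members of $\mathcal G$. The latter forces $|W\setminus X|\le r$, so $|X|\ge m+h$. In the remaining case, $X$ covers nothing. The network is therefore admissible.

Now consider the agent of keyed cluster $t$ whose confusion set is an $r$-subset $F\subseteq W$ with $F\notin\mathcal G$. The set

$$X=(W\setminus F)\cup Z_t$$

has $m+h$ elements and covers all $m+h-1$ base clusters. Once this agent is removed, it also covers keyed cluster $t$. The agent is therefore indispensable, and the number $N$ of indispensable agents satisfies

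$$N\ge\frac{h+1}{2}\binom{C_0+r-2h}{r}.\tag{12}$$

Put $\xi=(C_0+r)/r$ and choose $h=\lfloor\xi/4\rfloor$. This is allowed because $2h\le C_0/4+1/2<C_0$. A uniformly random $r$-subset of $C_0+r$ points meets $2h$ given points with probability at most $2h/\xi\le1/2$. The binomial coefficient in (12) is thus at least $\frac12\binom{C_0+r}{r}$. Since $\xi\ge(C_0+d)/d$, we obtain

$$N\ge\frac{\xi}{16}\binom{C_0+r}{r}\ge\frac1{16}\binom{C_0+d}{d}\ge\frac{U_1}{16}.$$

If $C_0=0$, then $U_1=0$ and this step is not needed. In all cases, one of the two networks has at least $\max\{U_1/16,\,U_2\}\ge U/17$ indispensable agents. This proves c).

*Step 4: Ambiguity at most two.* For $d=1$, one agent per cluster is necessary and sufficient. Let $d=2$, and take $\mathcal R$ and the sets $X_k$ as in Step 1. Each cluster is either never covered, or covered exactly when $X$ contains a certain fixed set. Hence its covering indicator $\chi$ satisfies

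$$\chi(X\cup X')+\chi(X\cap X')\ge\chi(X)+\chi(X').\tag{13}$$

Suppose that $\mathcal R$ contains three agents $k,\ell,\ell'$ from one cluster. By (9), both $X_k$ and $X_\ell$ contain the unique element of $F_{\ell'}$, so they intersect. Their union covers this cluster, but neither set does alone. Thus (13) is strict for this cluster, and summing over all clusters gives

$$c_{\mathcal R}(X_k\cup X_\ell)+c_{\mathcal R}(X_k\cap X_\ell)\ge|X_k|+|X_\ell|-1.$$

By (5), the left-hand side is at most $|X_k|+|X_\ell|-2$, a contradiction.

Each cluster therefore has at most two members in $\mathcal R$. When it has two, (9) shows that both confusion sets are nonempty, so $V$ covers the cluster. By (5), this happens for at most $n-1$ clusters. Hence

$$|\mathcal R|\le C+\min\{C,n-1\}=\min\{2C,H-1\}.$$

For equality, write $V=\{v_0,\ldots,v_{n-1}\}$. For $j\le\min\{C,n-1\}$, give cluster $j$ two agents with confusion sets $\{v_0\}$ and $\{v_j\}$. Give every other cluster one locally identifiable agent. Condition (5) holds, and the remarks after Lemma 1 show that every agent is indispensable. ■

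For $C=1$, formula (7) recovers the single-task value $H-1$. In general, it lies between $\binom{H-C}{C}$ and $H+\sum_{j=0}^{H}\binom{H-j}{j}$. The last sum is a Fibonacci number. The maximum of (7) over $C$ is therefore $\varphi^{H}$ up to a factor polynomial in $H$, where $\varphi=(1+\sqrt5)/2$.

We next consider the speed of learning. Once $T$ is known, Assumption 3 lets each agent find its own truth from its own data. Learning $T$ is thus the step at which agents depend on each other to find their own truths. By (4), in an admissible network the belief assigned to $\{s:\mathrm{Set}(s)\ne T\}$ decays with exponent

$$\rho(\pi)=\min_{s\in\mathcal S_C(\Theta):\ \mathrm{Set}(s)\ne T}\ \sum_{k=1}^K\pi_kD_k(s_{(k)}).\tag{14}$$

Let $\rho^\star$ be the supremum of $\rho(\pi)$ over all positive probability vectors $\pi$. It is the best exponent over all graphs and combination policies, including those tuned to the instance.

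We also consider centralized *sequential tests*. Such a test knows all likelihood models, adaptively chooses the agent from which to read each new observation, and may stop and output a set of hypotheses. It is *$\varepsilon$-reliable* if, under every $s\in\mathcal S_C(\Theta)$, it stops with an output other than $\mathrm{Set}(s)$ with probability at most $\varepsilon$.

**Theorem 2 (Learning rate and sample size)** *Under Assumptions 1 and 2, consider an admissible network with ambiguity at most $d$ and $N$ indispensable agents. Suppose that all nonzero $D_k(\theta)$ lie in $[D_{\min},D_{\max}]$.*

*a) With $D_{\max}/0=\infty$, the best exponent satisfies*

$$\frac{D_{\min}}{R(H,C,d)}\le\rho^\star\le\frac{D_{\max}}{N}.\tag{15}$$

*b) Let $0<\varepsilon<1/2$. If an $\varepsilon$-reliable test stops almost surely under $s^\star$, its expected number of observations under $s^\star$ is at least*

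$$\frac{N}{D_{\max}}\,(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}.\tag{16}$$

■

*Proof:* Every state in (14) is rejected by some member of a smallest representative set. Letting $\pi$ approach the uniform distribution on that set gives the lower bound in (15).

For each indispensable agent $k$, there is a state $s^k\in\mathcal S_C(\Theta)$ with $\mathrm{Set}(s^k)\ne T$ that all other agents accept. Hence $\rho(\pi)\le\pi_kD_{\max}$. Some indispensable agent has $\pi_k\le1/N$, which gives the upper bound.

For b), we use the standard change-of-measure argument [15]. Let $\boldsymbol n_k$ be the number of observations read from an indispensable agent $k$. By the chain rule, the KL divergence between the laws of the first $M$ steps under $s^\star$ and $s^k$ is at most $D_{\max}\mathbb E_{s^\star}[\boldsymbol n_k]$.

Consider the event that the test outputs $T$ within $M$ steps. Under $s^k$, its probability is at most $\varepsilon$. Under $s^\star$, its probability tends to a limit of at least $1-\varepsilon$ as $M\to\infty$. The data-processing inequality gives

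$$D_{\max}\,\mathbb E_{s^\star}[\boldsymbol n_k]\ge(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}.$$

Summing over the indispensable agents proves (16). ■

Consider the admissible networks with ambiguity at most $d$ whose nonzero divergences all equal $D$. By Theorems 1 and 2, the worst value of $\rho^\star$ is exactly $D/R(H,C,d)$ when $d\le2$ or $d\ge H-C$. Otherwise, it lies between $D/U$ and $17D/U$. We leave the exact constant in this range open. For comparison, the conditions of [7] guarantee $\rho^\star\ge D/C$.

Theorem 2 concerns procedures that regard every state in $\mathcal S_C(\Theta)$ as possible. Agents that trust Assumption 3 can instead discard the states under which it would fail. The following result shows that this removes the exponential cost. Its proof uses the linear-algebra argument that sparsifies exact satisfiability [16].

**Theorem 3 (Pruned initial beliefs)** *Under Assumption 1, consider an admissible network whose nonzero $D_k(\theta)$ are at least $D_{\min}$. Let each agent $k$ set $\mu_{k,0}(s)=0$ if*

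$$L_k(\cdot|s_{(k)})=L_k(\cdot|\theta)\quad\text{for some }\theta\in\mathrm{Set}(s)\setminus\{s_{(k)}\},\tag{17}$$

*and choose $\mu_{k,0}(s)>0$ otherwise. Then, under (1)–(2), every agent learns $s^\star$ almost surely. Moreover, there is a set $\mathcal Q$ of at most $H-1$ agents, independent of $A$, such that for every $k$,*

$$\liminf_{i\to\infty}\,-\frac1i\log\boldsymbol\mu_{k,i}\big(\{s:\mathrm{Set}(s)\ne T\}\big)\ge D_{\min}\min_{\ell\in\mathcal Q}\pi_\ell\quad\text{a.s.}\tag{18}$$

■

*Proof:* Since $A$ is primitive, a state discarded by one agent has zero belief at all agents after finitely many steps. By Assumption 3, no agent discards $s^\star$. For the surviving states, the recursion for the log-belief ratios is unchanged, so (4) holds. This proves almost-sure learning.

Let $e_k\in\mathbb R^\Theta$ be the indicator vector of $F_k\cup\{s^\star_{(k)}\}$. Choose $\mathcal Q$ so that the all-ones vector and $\{e_k\}_{k\in\mathcal Q}$ form a basis for the span of the all-ones vector and $e_1,\ldots,e_K$. Then $|\mathcal Q|\le H-1$.

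Suppose that all members of $\mathcal Q$ accept a surviving state $s$, and put $B=\mathrm{Set}(s)$. For $k\in\mathcal Q$, rule (17) implies that $B$ meets $F_k\cup\{s^\star_{(k)}\}$ exactly once. So does $T$, and $|B|=|T|$. Therefore, $\mathbf 1_B-\mathbf 1_T$ is orthogonal to the chosen basis, and hence to every $e_k$.

It follows that $B$ meets $F_k\cup\{s^\star_{(k)}\}$ for every agent $k$. Thus $X=B\setminus T$ covers, with respect to the whole network, the $|X|$ clusters whose truths lie outside $B$. Lemma 1 forces $X=\emptyset$, so $B=T$. Every surviving state with a wrong set of truths is consequently rejected by a member of $\mathcal Q$, and (18) follows from (4). ■

Each agent can apply (17) using only its own likelihood models. With weights tuned to the instance, the bound in (18) can be made arbitrarily close to $D_{\min}/|\mathcal Q|\ge D_{\min}/(H-1)$. The price is that a true state violating Assumption 3 is discarded forever.

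## IV. Illustrative Examples

Let $\Theta=\{a,b,u,v,w\}$ and $s^\star=(a,a,a,b,b,b)$, so that $H=5$ and $C=2$. Table I shows the layered network for $d=3$. No agent is locally identifiable, so the conditions of [7] fail, but the network is admissible and learns $s^\star$. For each agent, the table lists a wrong state that only this agent rejects. All six agents are indispensable. By (7), no admissible network with these values of $H$ and $C$ needs more.

TABLE I: The layered network for $H=5$ and $C=2$.

| Agent $k$ | Truth | $F_k$ | State rejected only by $k$ |
|---|---|---|---|
| 1 | $a$ | $\{u,v\}$ | $(w,w,w,b,b,b)$ |
| 2 | $a$ | $\{u,w\}$ | $(v,v,v,b,b,b)$ |
| 3 | $a$ | $\{v,w\}$ | $(u,u,u,b,b,b)$ |
| 4 | $b$ | $\{u\}$ | $(v,w,v,v,v,w)$ |
| 5 | $b$ | $\{v\}$ | $(u,u,w,u,u,w)$ |
| 6 | $b$ | $\{w\}$ | $(u,u,v,u,v,u)$ |

Agents 1–3 could identify $a$ among themselves if they knew that they formed a cluster. They do not know this, and the last three states split them into two groups. Every listed state changes the truth of agent 1, so this agent needs the data of all six agents even to learn its own truth.

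Table II shows the effect of ambiguity for $H=30$ and $C=10$. The ranges come from (6) and (12). With pruned initial beliefs, at most 29 agents suffice in every column.

TABLE II: Worst-case number of representatives for $H=30$ and $C=10$.

| Ambiguity $d$ | 1 | 2 | 3 | 5 | $\ge20$ |
|---|---|---|---|---|---|
| $R(30,10,d)$ | 10 | 20 | 45 to 285 | 501 to 3,002 | 616,665 |
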